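\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ss}{\mathcal{S}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Adv}{\mathbb{A}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathrm{d}}

\title{Optimal and Second-Order Performance Improvement Bounds for Lipschitz Configurable Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Configurable Markov Decision Process (Conf-MDP), both the policy and the transition model can be changed. Under Lipschitz conditions, the resulting performance improvement is known to be at least the expected advantage minus a penalty that is linear in the Wasserstein distance. Whether this penalty can be made of higher order was left open. We first determine the smallest valid penalty under the Lipschitz conditions exactly, for all values of the parameters. We then show that $k\ge2$ bounded derivatives make the penalty superlinear, with no further restriction on the discount factor, and we identify its optimal order. For deterministic systems with closed-loop Lipschitz constant $K\in(1,1/\gamma)$, the optimal exponent is $\min\{2-1/k,\log(1/\gamma)/\log K\}$. The exponent $2$ is unattainable even for analytic systems. Finally, by adding a first-order discrepancy, we obtain a quadratic penalty that involves on-policy averages only, under a sharp condition on the discount factor.
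\end{abstract}

\section{Introduction}
\emph{Configurable Markov Decision Processes} \citep[Conf-MDPs,][]{metelli2018} describe sequential decision problems whose environment can be partly redesigned. An agent selects the policy and a configurator selects the transition model, called the \emph{configuration}. We consider the cooperative case, where they maximize the same return. A traditional MDP is the case in which the configuration is held fixed.

Safe and trust-region methods rest on lower bounds for the improvement produced by an update \citep{kakade2002,pirotta2013,schulman2015}. These bounds subtract a \emph{penalty} from the \emph{expected advantage}. The advantage is of first order in the size of the update, so a penalty of higher order guarantees that small steps in an ascent direction are beneficial. Quadratic penalties are classical in total variation, but that distance is uninformative for deterministic policies and dynamics. \citet{metelli2024} proved a bound in Wasserstein distance for Lipschitz Conf-MDPs, with a linear penalty. The obstacle to a higher order, left there as an open problem, is to bound the Lipschitz semi-norm of the relative advantage function by a distance between the two policy-configuration pairs.

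In this paper, we solve that problem and establish how small the penalty can be. We give three bounds, all of which also apply to traditional MDPs.
\begin{enumerate}
\item[(i)] Under the Lipschitz assumptions of \citet{metelli2024}, we compute the \emph{exact} optimal penalty (Theorem~\ref{thm:exact}). It replaces a product of two horizon factors by their sum.
\item[(ii)] With $k\ge2$ derivatives, we obtain a \emph{superlinear} penalty in the Wasserstein distance alone (Theorem~\ref{thm:super}). A matching construction shows that its order is optimal, including a logarithmic factor at the transition between two regimes (Theorem~\ref{thm:lower}).
\item[(iii)] Using also a first-order discrepancy, we obtain a \emph{quadratic} penalty with no supremum over states (Theorem~\ref{thm:quad}). The quadratic Wasserstein bound of \citet{saleh2022} requires such suprema.
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:reg} states the regularity conditions. Section~\ref{sec:distr} controls the change in the $\gamma$-discounted stationary distribution, and Section~\ref{sec:adv} controls the semi-norm of the relative advantage. Section~\ref{sec:pi} presents the three bounds and compares them with the literature.

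\section{Preliminaries}\label{sec:prelim}
This section collects the facts we use about kernels and Conf-MDPs.

\subsection{Mathematical Background}
\paragraph{Probability}
All spaces are Polish metric spaces, and products carry the sum of the metrics. Initial distributions and values of kernels have finite first moments. We write $\lambda f=\int f\,\de\lambda$, and $\delta_x$ is the Dirac measure at $x$. A Markov kernel $T$ from $\mathcal X$ to $\mathcal Y$ acts on functions on $\mathcal X\times\mathcal Y$ by $(Tf)(x)=\int T(\de y|x)f(x,y)$.

\paragraph{Wasserstein Distance}
For $q\ge1$, $\W_q(\lambda,\lambda')$ is the minimum of $(\mathbb E\,d(X,X')^q)^{1/q}$ over the couplings of $\lambda$ and $\lambda'$. Optimal couplings can be chosen measurably in a parameter \citep[Corollary 5.22]{villani2009}. By Kantorovich duality, $\W_1(\lambda,\lambda')=\sup_{\|f\|_L\le1}|\lambda f-\lambda'f|$, where $\|f\|_L$ is the Lipschitz semi-norm. In particular,
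\begin{equation}\label{eq:dual}
|((T'-T)f)(x)|\le\|f\|_L\,\W_1(T'(\cdot|x),T(\cdot|x)).
\end{equation}

\paragraph{Lipschitz Continuity}
A kernel $T$ is $L$-Lipschitz continuous ($L$-LC) in $\W_q$ if $\W_q(T(\cdot|x),T(\cdot|\bar x))\le L\,d(x,\bar x)$ for all $x,\bar x$. When $q$ is not mentioned, $q=1$. For an $L$-LC kernel, coupling gives
\begin{equation}\label{eq:lip}
\|Tf\|_L\le(1+L)\|f\|_L,\qquad\text{and}\qquad \|Tf\|_L\le L\|f\|_L\ \text{ if $f$ depends only on $y$.}
\end{equation}

\subsection{Configurable Markov Decision Processes}
A Conf-MDP consists of a state space $\Ss$, an action space $\As$, a reward $r(s,a,s')$ and a discount factor $\gamma\in(0,1)$. We fix an initial distribution $\rho$. A policy $\pi$ is a kernel from $\Ss$ to $\As$, and a configuration $p$ is a kernel from $\Ss\times\As$ to $\Ss$. Deterministic kernels are identified with maps. When $p$ acts on a function of the state, that function is evaluated at the next state. Thus $P=\pi p$ is the state transition operator.

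\paragraph{Value Functions}
The value functions and the expected return of $(\pi,p)$ are
\[
V=\sum_{t\ge0}\gamma^tP^t\pi pr,\qquad U(s,a,s')=r(s,a,s')+\gamma V(s'),\qquad Q=pU,\qquad J=\rho V.
\]
They satisfy $V=\pi Q$.

\paragraph{$\gamma$-discounted Stationary Distributions}
Let $\mu=(1-\gamma)\sum_t\gamma^t\rho P^t$ and $\nu(\de s,\de a)=\mu(\de s)\pi(\de a|s)$. For $\mu$-integrable $f$,
\begin{equation}\label{eq:flow}
(1-\gamma)\rho f=\mu(f-\gamma Pf),\qquad\text{and}\qquad(1-\gamma)J=\mu\pi pr.
\end{equation}

\paragraph{Distances between Pairs}
We compare a current pair $(\pi,p)$ with a new pair $(\pi',p')$, whose quantities are primed. Define the on-policy averages
\[
\eps_{\pi,q}^q=\int\mu(\de s)\,\W_q^q(\pi'(\cdot|s),\pi(\cdot|s)),\qquad
\eps_{p,q}^q=\int\nu(\de s,\de a)\,\W_q^q(p'(\cdot|s,a),p(\cdot|s,a)),
\]
and $\eps_q=\eps_{\pi,q}+\eps_{p,q}$. For $q=1$ we write $\eps_\pi$, $\eps_p$ and $\eps$. We also set
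\[
w(s,a)=\W_1(\pi'(\cdot|s),\pi(\cdot|s))+\W_1(p'(\cdot|s,a),p(\cdot|s,a)),\qquad\bar\eps=\sup_{s,a}w(s,a),
\]
so that $\eps=\nu w\le\bar\eps$.

\section{Lipschitz and Smooth Configurable Markov Decision Processes}\label{sec:reg}
We use two levels of regularity. The first is the setting of \citet{metelli2024}, and it is assumed throughout.

\begin{assumption}[Lipschitz Continuity]\label{ass:lc}
We have $\|r\|_L\le L_r$, and each $T\in\{\pi,p,\pi',p'\}$ is $L_T$-LC. The constants $K=L_p(1+L_\pi)$ and $K'=L_{p'}(1+L_{\pi'})$ satisfy $\gamma K<1$ and $\gamma K'<1$.
\end{assumption}

\paragraph{Lipschitz Semi-norms of the Value Functions}
By \eqref{eq:lip}, $\|Pf\|_L\le K\|f\|_L$. For $f=d(\cdot,s_0)$, this gives $Pf\le Pf(s_0)+Kf$. Hence $\mu$ and $\nu$ have finite first moments, and the series defining $V$ converges absolutely. Summing as in \citet{rachelson2010}, the semi-norms of $Q$, $V$ and $U$ are at most
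\[
L_Q=\frac{L_r(1+L_p)}{1-\gamma K},\qquad L_V=(1+L_\pi)L_Q,\qquad L_U=L_r+\gamma L_V.
\]
Here we used the identity $L_Q=L_r(1+L_p)+\gamma L_pL_V$. The factor $1+L_p$ is needed because the reward depends on the next state. We define $L_{Q'},L_{V'},L_{U'}$ in the same way for the new pair.

\medskip
For the second level, put $\|f\|_{(k)}=\max_{1\le j\le k}\sup_x\|D^jf(x)\|$ if $f$ is of class $C^k$, and $\|f\|_{(k)}=\infty$ otherwise. Derivatives are measured in operator norm.

\begin{assumption}[Smoothness of Order $k\ge2$]\label{ass:smooth}
Each of $\Ss$ and $\As$ is a finite-dimensional normed space, or a compact convex subset of one with non-empty interior. We have $K>0$, and there are $M\ge1$ and $\Lambda>1$ such that, for every $f$ with $\|f\|_{(k)}<\infty$,
\begin{align}
&\|r\|_{(k)}\le M,\qquad\|Tf\|_{(k)}\le M\|f\|_{(k)}\quad\text{for }T\in\{\pi,p,\pi',p'\},\label{eq:smooth}\\
&\|P^tf\|_{(k)}\le M(K\Lambda^{k-1})^t\|f\|_{(k)}\quad\text{for }t\ge0.\label{eq:growth}
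\end{align}
\end{assumption}

Condition \eqref{eq:smooth} is similar to the weak smoothness of \citet{maran2024}. Condition \eqref{eq:growth} adds no restriction, since it follows from \eqref{eq:smooth} once $K\Lambda^{k-1}\ge M^2$. Its role is to name the rate $\Lambda$ at which the current dynamics creates fine scales. Nothing is assumed about the value functions. The next result covers smooth deterministic systems, with or without additive noise.

\begin{proposition}[Reparameterized Kernels]\label{prop:reparam}
Let $\Ss,\As$ be as above, $K>0$ and $\|r\|_{(k)}<\infty$. Suppose that, for each $T\in\{\pi,p,\pi',p'\}$, $T(\cdot|x)$ is the law of $F_T(x,\xi)$ for a noise variable $\xi$. Suppose that $F_T(\cdot,\xi)$ is $L_T$-Lipschitz and $C^k$, with derivatives of orders $1,\dots,k$ bounded uniformly in $(x,\xi)$. Then $T$ is $L_T$-LC in every $\W_q$, and Assumption~\ref{ass:smooth} holds for every $\Lambda>1$ with $\Lambda\ge K$. The constant $M$ depends only on $k$, $K$, $\Lambda$ and the derivative bounds.
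\end{proposition}

From now on, $C$ and $c$ are positive constants that may change from line to line. They depend only on the spaces, on $\gamma$, and on the parameters in the assumptions and in the statement at hand. They never depend on the distances between the pairs.

\section{Bound on the $\gamma$-discounted Stationary Distribution}\label{sec:distr}
We need the decoupled distribution bound of \citet{metelli2024} for state-action pairs and for every order $q$. The proof uses a recursion that is standard in Markov chain perturbation theory \citep[see][]{rudolf2018}.

\begin{theorem}\label{thm:distr}
Let $q\ge1$. Suppose that $\pi'$ and $p'$ are $L_{\pi'}$-LC and $L_{p'}$-LC in $\W_q$, and that $\gamma(K')^q<1$. Then
\[
\W_q(\nu',\nu)\le\frac{\eps_{\pi,q}+\gamma^{1/q}(1+L_{\pi'})\,\eps_{p,q}}{1-\gamma^{1/q}K'}.
\]
\end{theorem}

\begin{proof}
We may assume $\eps_q<\infty$. Let $x_t$ be the $\W_q$ distance between the laws of $s_t$ under the two pairs, and let $y_t$ be the same distance for $(s_t,a_t)$. Define $e_{\pi,t}$ and $e_{p,t}$ like $\eps_{\pi,q}$ and $\eps_{p,q}$, using the time-$t$ laws of the current pair in place of $\mu$ and $\nu$. Then $x_0=0$ and
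\[
y_t\le(1+L_{\pi'})x_t+e_{\pi,t},\qquad x_{t+1}\le L_{p'}y_t+e_{p,t}.
\]
Both follow from the triangle inequality. The first term compares the new kernel applied to the two input laws. The second compares the two kernels applied to the current input law. With $y_{-1}=e_{p,-1}=0$, we get
\[
y_t\le K'y_{t-1}+(1+L_{\pi'})e_{p,t-1}+e_{\pi,t}.
\]
By Minkowski's inequality, the finite quantity $Y_N=((1-\gamma)\sum_{t\le N}\gamma^ty_t^q)^{1/q}$ satisfies
\[
Y_N\le\gamma^{1/q}K'Y_N+\gamma^{1/q}(1+L_{\pi'})\eps_{p,q}+\eps_{\pi,q}.
\]
Mixing the optimal couplings over $t$ gives $\W_q(\nu',\nu)\le\lim_NY_N$, and the claim follows.
\end{proof}

\section{Relative Advantage Functions}\label{sec:adv}
The policy and configuration relative advantages of \citet{metelli2018} are $(\pi'-\pi)Q$ and $(p'-p)U$. We work with their sum and its expectation:
\[
H(s,a)=((\pi'-\pi)Q)(s)+((p'-p)U)(s,a),\qquad\Adv=\nu H.
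\]
In the notation of \citet{metelli2024}, $\Adv=\Adv_{\pi,p}^{\pi',p}+\Adv_{\pi,p}^{\pi,p'}$, and the coupled relative advantage is $A_{\pi,p}^{\pi',p'}=\pi'p'U-V=\pi'H$. Every penalty must account for the error
\[
\Err=(1-\gamma)(J'-J)-\Adv.
\]
The performance difference lemma \citep{kakade2002,metelli2018}, applied in both directions, gives two expressions for it.

\begin{lemma}\label{lem:pdl}
We have $\Err=(\nu'-\nu)H=\mu(\pi'-\pi)(Q'-Q)+\gamma\,\nu(p'-p)(V'-V)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:flow} with $f=V'$, and use $V'=\pi'Q'$ and $Q'=p'U'$:
\[
(1-\gamma)(J'-J)=\mu(V'-\pi pU')=\mu(\pi'-\pi)Q'+\nu(p'-p)U'.
\]
Subtracting $\Adv$ gives the second expression. Exchanging the two pairs in the display gives $(1-\gamma)(J'-J)=\nu'H$, and hence the first.
\end{proof}

We now bound $\|H\|_L$ by the distance between the pairs. The idea is to interpolate between the size of $H$ and its higher derivatives. However, $H$ need not have bounded higher derivatives when only $\gamma K<1$ is known. We therefore interpolate separately for each time step, at a scale that depends on the step. This leads to the function
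\[
\Psi(x)=\sum_{t\ge0}(\gamma K)^t\min\{1,x\Lambda^t\}^{1-1/k}.
\]
Let $\theta=\log(1/(\gamma K))/\log\Lambda>0$. Summing the two geometric series on either side of $x\Lambda^t=1$ gives, for $0<x\le1/2$,
\begin{equation}\label{eq:psi}
\Psi(x)\asymp\begin{cases}x^{1-1/k}&\text{if }\theta>1-1/k,\\ x^{1-1/k}\log(1/x)&\text{if }\theta=1-1/k,\\ x^{\theta}&\text{if }\theta<1-1/k.\end{cases}
\end{equation}

\begin{theorem}[Semi-norm of the Relative Advantage]\label{thm:adv}
Under Assumptions~\ref{ass:lc} and~\ref{ass:smooth}, the following hold.
\begin{enumerate}
\item[(i)] $\|H\|_L\le C\,\Psi(\bar\eps)$.
\item[(ii)] Let $n=\dim(\Ss\times\As)$, and suppose that $\nu$ dominates $\kappa$ times the Lebesgue measure on $\Ss\times\As$, for some $\kappa>0$. Then $\|H\|_L\le C\eps^\alpha$ whenever $0<\alpha\le\frac{k-1}{k+n}$ and $\alpha<\frac{\theta}{1+n}$.
\end{enumerate}
The same bounds hold for $\|A_{\pi,p}^{\pi',p'}\|_L\le(1+L_{\pi'})\|H\|_L$.
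\end{theorem}

\begin{proof}
Write $U=\sum_t\gamma^tu_t$, where $u_0=r$ and $u_t(s,a,s')=(P^{t-1}\pi pr)(s')$ for $t\ge1$. By \eqref{eq:lip}, \eqref{eq:smooth} and \eqref{eq:growth},
\begin{equation}\label{eq:ut}
\|u_t\|_L+\|pu_t\|_L\le CK^t,\qquad\|u_t\|_{(k)}+\|pu_t\|_{(k)}\le C(K\Lambda^{k-1})^t.
\end{equation}
The kernels have finite first moments, so they can be applied term by term. Thus $H=\sum_t\gamma^tH_t$, with $H_t=(\pi'-\pi)pu_t+(p'-p)u_t$. From \eqref{eq:dual}, \eqref{eq:lip} and \eqref{eq:smooth}, respectively,
\begin{equation}\label{eq:Ht}
|H_t|\le CK^tw,\qquad\|H_t\|_L\le CK^t,\qquad\|H_t\|_{(k)}\le C(K\Lambda^{k-1})^t.
\end{equation}

Put $(x,m)=(\bar\eps,0)$ in case (i), and $(x,m)=(\eps,n)$ in case (ii). In both cases, the average of $w$ over a ball of radius $ch$ contained in $\Ss\times\As$ is at most $Cxh^{-m}$. Lemma~\ref{lem:interp} then gives, for every $h\in(0,1]$,
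\[
\|H_t\|_L\le CK^t\left(xh^{-1-m}+(h\Lambda^t)^{k-1}\right).
\]
If $x=0$, let $h\to0$. Otherwise put $b_t=x\Lambda^{(1+m)t}$. When $b_t\le1$, choose $h=\Lambda^{-t}b_t^{1/(k+m)}$, which makes both terms in parentheses equal to $b_t^{(k-1)/(k+m)}$. When $b_t>1$, use the middle estimate in \eqref{eq:Ht}. Hence
\[
\|H\|_L\le C\sum_{t\ge0}(\gamma K)^t\min\{1,b_t\}^{\frac{k-1}{k+m}}.
\]
In case (i), the sum is $\Psi(\bar\eps)$. In case (ii), it is at most $\eps^\alpha\sum_t\Lambda^{(\alpha(1+n)-\theta)t}\le C\eps^\alpha$.
\end{proof}

Some assumption beyond Lipschitz continuity is necessary. Example~\ref{ex:osc} below gives instances with fixed Lipschitz constants in which $\bar\eps\to0$ while $\|A_{\pi,p}^{\pi',p'}\|_L=1$.

\section{Bound on the Performance Improvement}\label{sec:pi}
We first treat Lipschitz Conf-MDPs (Section~\ref{sec:exact}) and then smooth ones (Sections~\ref{sec:super} and~\ref{sec:quad}). Each proof bounds $|\Err|$, so the corresponding upper bounds on $J'-J$ hold as well.

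\subsection{Optimal Decoupled Bound}\label{sec:exact}
The following result identifies the best penalty that can be expressed through the Lipschitz constants and the average distances.

\begin{theorem}[Optimal Bound for Lipschitz Conf-MDPs]\label{thm:exact}
Under Assumption~\ref{ass:lc},
\[
J'-J\ge\frac{\Adv-B}{1-\gamma},\qquad B=(L_Q+L_{Q'})\,\eps_\pi+(L_U+L_{U'})\,\eps_p-2L_r\max\{\eps_\pi,\eps_p\}.
\]
For every $\gamma$ and all Lipschitz constants allowed by Assumption~\ref{ass:lc}, and for all $\eps_\pi,\eps_p\ge0$, equality holds in a deterministic instance with $\Ss=\As=\R$.
\end{theorem}

\begin{proof}
We use the second expression in Lemma~\ref{lem:pdl}. By \eqref{eq:dual}, its last term is at most $\gamma(L_V+L_{V'})\eps_p=(L_U+L_{U'}-2L_r)\eps_p$ in absolute value.

For its first term, write $Q'-Q=G+\gamma(p'V'-pV)$, where $G=(p'-p)r$. Let $w_p(s,a)=\W_1(p'(\cdot|s,a),p(\cdot|s,a))$ and $\Delta=d(a,a')$. Equations \eqref{eq:lip} and \eqref{eq:dual} give two estimates:
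\begin{align*}
|G(s,a')-G(s,a)|&\le L_r(L_p+L_{p'})\Delta+2L_r\Delta,\\
|G(s,a')-G(s,a)|&\le L_r\big(w_p(s,a')+w_p(s,a)\big)\le L_r(L_p+L_{p'})\Delta+2L_rw_p(s,a).
\end{align*}
Moreover, $\|p'V'-pV\|_L\le L_{p'}L_{V'}+L_pL_V$, and $L_rL_p+\gamma L_pL_V=L_Q-L_r$. Therefore
\[
|(Q'-Q)(s,a')-(Q'-Q)(s,a)|\le(L_Q+L_{Q'}-2L_r)\Delta+2L_r\min\{\Delta,w_p(s,a)\}.
\]
Draw $s\sim\mu$, and draw $(a,a')$ from an optimal coupling of $\pi(\cdot|s)$ and $\pi'(\cdot|s)$. Then $\mathbb E\Delta=\eps_\pi$ and $\mathbb Ew_p(s,a)=\eps_p$. Taking expectations and adding the two terms,
\[
|\Err|\le(L_Q+L_{Q'}-2L_r)\eps_\pi+2L_r\min\{\eps_\pi,\eps_p\}+(L_U+L_{U'}-2L_r)\eps_p=B.
\]
The instance attaining equality is given in Appendix~\ref{app:proofs}.
\end{proof}

Optimality also reveals a limit of the Lipschitz setting. We always have $\Adv\le L_Q\eps_\pi+L_U\eps_p$, and both $L_{Q'}$ and $L_{U'}$ are at least $L_r/(1-\gamma K')$. So $\Adv\le B$ whenever $\gamma K'\ge1/2$. In this range, no valid penalty depending only on $\gamma$, the Lipschitz constants, $\eps_\pi$ and $\eps_p$ can certify a strict improvement. Smoothness removes this obstruction.

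\subsection{Superlinear Bound}\label{sec:super}
Combining Sections~\ref{sec:distr} and~\ref{sec:adv} yields a penalty of higher order.

\begin{theorem}[Superlinear Bound]\label{thm:super}
Under Assumptions~\ref{ass:lc} and~\ref{ass:smooth},
\[
J'-J\ge\frac{\Adv}{1-\gamma}-C\,\eps\,\Psi(\bar\eps).
\]
Under the conditions of Theorem~\ref{thm:adv}(ii), the penalty can be replaced by $C\eps^{1+\alpha}$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:pdl} gives $|\Err|\le\|H\|_L\W_1(\nu',\nu)$. Apply Theorem~\ref{thm:adv}, and Theorem~\ref{thm:distr} with $q=1$.
\end{proof}

Since $\Psi(x)\to0$ as $x\to0$, all sufficiently small updates with $\Adv\ge c\eps>0$ are certified. This holds for every discount factor allowed by Assumption~\ref{ass:lc}. The next result shows that the order $\eps\Psi(\bar\eps)$ is optimal in all three cases of \eqref{eq:psi}, even for traditional MDPs.

\begin{theorem}[Optimality]\label{thm:lower}
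Fix $k\ge2$, $\gamma\in(0,1)$, $K\in(0,1/\gamma)$ and $\Lambda>\max\{1,K\}$. There are Lipschitz constants with $L_p(1+L_\pi)=K$, and constants $M,c>0$, with the following property. Whenever $0<2\eps\le\tau\le1$, some instance with $\Ss=\As=\R^2$ and $p'=p$ satisfies Assumptions~\ref{ass:lc} and~\ref{ass:smooth}, has average distance $\eps$ and $\bar\eps\le\tau$, and obeys
\[
J'-J\le\frac{\Adv}{1-\gamma}-c\,\eps\,\Psi(\tau).
\]
\end{theorem}

For reparameterized kernels with $K\le1$, we may take $\Lambda$ close to $1$, and the penalty is $O(\eps\,\bar\eps^{\,1-1/k})$. For $K>1$, we may take $\Lambda=K$. Apart from the logarithm in the critical case, the penalty is then bounded by a multiple of $\bar\eps$ raised to the power
\begin{equation}\label{eq:exponent}
\min\left\{2-\frac1k,\ \frac{\log(1/\gamma)}{\log K}\right\}.
\end{equation}
Two examples show that each term of \eqref{eq:exponent} is necessary already for deterministic systems. In both, $\Ss=\As=\R$, $\rho=\delta_0$, $\pi\equiv0$, $p'=p$ and $0<\eps<1$. The current pair stays at the origin, and $\eps_q=\eps$ for every $q$.

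\begin{example}[Oscillation]\label{ex:osc}
Let $p(s,a)=a/2$, $r(s,a,s')=a$ and $\pi'(s)=\eps-\tau\sin(\omega s)$, where $\tau,\omega>0$, $\tau\omega\le1$ and $\eps\omega\le1$. Assumption~\ref{ass:lc} holds with $K=1/2$ and $K'=1$. We have $V=0$, $H(s,a)=\pi'(s)$ and $\bar\eps=\eps+\tau$. The new closed loop maps $[0,\eps/2]$ into $[\eps/4,\eps/2]$. Since $\sin z\ge z/2$ on $[0,1]$, the new trajectory $(s_t)$ gives
\[
\Err=-(1-\gamma)\sum_{t\ge1}\gamma^t\tau\sin(\omega s_t)\le-\gamma\tau\omega\eps/8.
\]
We use three choices of the parameters.
\begin{itemize}
\item Take $\tau=\eps$ and $\omega=\eps^{-1/k}$. Then $\|\pi'\|_{(k)}\le1$ and $\Err\le-\gamma\eps^{2-1/k}/8$. For $k=1$, we have $\|A_{\pi,p}^{\pi',p'}\|_L=\|H\|_L=1$.
\item Take $\tau=\eps$ and $\omega=\log(1/\eps)$. The $j$-th derivative of $\pi'$ is bounded by $j!$ for every $j\ge1$, yet $\Err\le-\gamma\eps^2\log(1/\eps)/8$. So a penalty $C\bar\eps^{\,2}$ fails even for uniformly analytic systems.
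\item Take $\tau=\omega=1$. Then $\Err\le-\gamma\eps/8$. So $\bar\eps$ cannot be replaced by $\eps$ in Theorem~\ref{thm:super} without a further condition.
\end{itemize}
\end{example}

\begin{example}[Expansion]\label{ex:exp}
Let $1<K<1/\gamma$, $p(s,a)=K(s+a)$, $\pi'\equiv\eps$ and $r(s,a,s')=-\phi(s)$, where $\phi(s)=\sqrt{1+s^2}$. Here $K'=K$ and $\bar\eps=\eps$. The function $V(s)=-\sum_t\gamma^t\phi(K^ts)$ is concave, so $H(s)=\gamma(V(Ks+K\eps)-V(Ks))$ is non-increasing. The new trajectory satisfies $s_t\ge K\eps$ for $t\ge1$. Hence
\begin{align*}
\Err\le\gamma\big(H(K\eps)-H(0)\big)&=-\gamma^2\sum_{t\ge0}\gamma^t\int_0^{K^{t+2}\eps}\!\!\int_0^{K^{t+1}\eps}\phi''(x+y)\,\de x\,\de y\\
&\le-c\,\eps^2\sum_{t:\,K^t\eps\le1}(\gamma K^2)^t.
\end{align*}
The last summand alone gives $\Err\le-c\,\eps^{\log(1/\gamma)/\log K}$. If $\gamma K^2=1$, the whole sum gives $\Err\le-c\,\eps^2\log(1/\eps)$.
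\end{example}

\subsection{On-Policy Quadratic Bound}\label{sec:quad}
By Example~\ref{ex:osc}, a quadratic penalty needs information beyond the Wasserstein distance. One derivative, averaged on-policy, turns out to suffice. For $T\in\{\pi,p\}$, define the \emph{first-order discrepancy}
\[
\eta_T(x)=\sup_{\|f\|_{(2)}\le1}\big\|D\big((T'-T)f\big)(x)\big\|.
\]
Under \eqref{eq:smooth} with $k=2$, it is bounded and lower semicontinuous. Set $\eta(s,a)=\eta_\pi(s)+\eta_p(s,a)$, and let $\|\eta\|_q$ be its norm in $L^q(\nu)$. For reparameterized kernels, $D(Tf)(x)=\mathbb E[Df(x,F_T)\circ(\mathrm{Id},DF_T)]$, and therefore
\begin{equation}\label{eq:eta}
\eta_T(x)\le\mathbb E\Big[(1+L_T)\|F_{T'}(x,\xi)-F_T(x,\xi)\|+\|DF_{T'}(x,\xi)-DF_T(x,\xi)\|\Big].
\end{equation}

\begin{theorem}[On-Policy Bound of Order $q$]\label{thm:quad}
Let $q\in(1,2]$, and let Assumptions~\ref{ass:lc} and~\ref{ass:smooth} hold with $k=2$. Suppose that $\pi'$ and $p'$ are $L_{\pi'}$-LC and $L_{p'}$-LC in $\W_q$, that $\gamma K\Lambda^{q-1}<1$, and that $\gamma(K')^q<1$. Then
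\[
J'-J\ge\frac{\Adv}{1-\gamma}-C\,\eps_q\big(\eps_q+\|\eta\|_q\big)^{q-1}.
\]
For the kernels of Proposition~\ref{prop:reparam}, the single condition $\gamma\max\{K,K'\}^q<1$ suffices.
\end{theorem}

\begin{proof}
By \eqref{eq:ut} and the definition of $\eta$, we have $\|DH_t(z)\|\le C(K\Lambda)^t\eta(z)$ for $z\in\Ss\times\As$. Let $\Delta=\|z'-z\|$. Taylor's formula at $z$ and \eqref{eq:Ht} give
\[
|H_t(z')-H_t(z)|\le CK^t\Delta\min\{1,\Lambda^t(\eta(z)+\Delta)\}\le C(K\Lambda^{q-1})^t\Delta\,(\eta(z)+\Delta)^{q-1}.
\]
Multiply by $\gamma^t$ and sum over $t$. Then integrate against a $\W_q$-optimal coupling of $z\sim\nu$ and $z'\sim\nu'$. By Lemma~\ref{lem:pdl} and the inequalities of H\"older and Minkowski,
\[
|\Err|\le C\,\W_q(\nu',\nu)\big(\|\eta\|_q+\W_q(\nu',\nu)\big)^{q-1}.
\]
Theorem~\ref{thm:distr} gives the bound. For the last statement, take $\Lambda=K$ if $K>1$, and take $\Lambda$ close to $1$ otherwise.
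\end{proof}

For reparameterized kernels, Assumption~\ref{ass:lc} always allows some $q>1$. The condition on $\gamma$ is sharp. In Example~\ref{ex:exp}, \eqref{eq:eta} gives $\|\eta\|_q\le\eps$, so the bound fails when $\gamma K^q>1$. For $q=2$, it also fails when $\gamma K^2=1$. The quadratic order is attained too: Example~\ref{ex:osc} with $\omega=1$ and $\eps\le\tau\le1$ has $\eps_2+\|\eta\|_2\le3\tau$ and $\Err\le-\gamma\eps\tau/8$.

\subsection{Comparison with Existing Bounds}
The decoupled bound of \citet{metelli2024} has the same advantage term as ours. Its penalty is linear in $\eps_\pi$ and $\eps_p$, with horizon dependence $[(1-\gamma)(1-\gamma K)(1-\gamma K')]^{-1}$. Theorem~\ref{thm:exact} replaces this by $(1-\gamma)^{-1}[(1-\gamma K)^{-1}+(1-\gamma K')^{-1}]$ and gives the exact coefficients. For $K=K'=1$, a cubic dependence on the horizon becomes quadratic. Theorem~\ref{thm:super} multiplies an average distance by a function of a supremum distance, as the total variation bounds of \citet{metelli2018} do. Unlike those, it remains informative for deterministic kernels.

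\citet{pirotta2015}, \citet{asadi2018} and \citet{maran2023} bound differences of returns or values by Wasserstein distances. For $p'=p$, the order of $B$, though not its exact value, also follows from Theorem~2 of \citet{maran2023} and the triangle inequality. \citet{pirotta2015} also obtain improvement guarantees for parametric policies from the Lipschitz continuity of the policy gradient. The ratio $\log(1/\gamma)/\log K$ appears in \citet{maran2023} and \citet{harder2024} as a H\"older exponent of the value function when $\gamma K>1$. Splitting a discounted series where two estimates cross is the device used in the latter work. Here the same ratio governs the remainder after the advantage term, in the complementary regime $\gamma K<1$.

The closest higher-order result is due to \citet{saleh2022}, for traditional MDPs. Their penalty is the supremum over states of a squared Wasserstein distance, plus the supremum of a squared gradient term. Their hypotheses differ from ours, and include that $\nabla_sQ$ is Lipschitz in the action. Their algorithm replaces the suprema by on-policy averages as a practical approximation. For deterministic policies and $p'=p$, Theorem~\ref{thm:quad} with $q=2$ and \eqref{eq:eta} give the penalty
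\[
C\int\mu(\de s)\Big(\|\pi'(s)-\pi(s)\|^2+\|D\pi'(s)-D\pi(s)\|^2\Big).
\]
Thus a penalty of the averaged form is itself a guarantee, under conditions on the model alone. Matching derivatives along reference trajectories was used by \citet{pfrommer2022} to control the trajectory gap in imitation learning, for incrementally stable experts.

\section{Conclusions}
We have found the exact penalty in the decoupled improvement bound for Lipschitz Conf-MDPs, and its optimal order for smooth ones. The Wasserstein distance alone supports a superlinear penalty but not a quadratic one. Adding a first-order discrepancy gives a quadratic, fully on-policy bound. We have not optimized the constants in the smooth case, and we do not claim that the exponent in Theorem~\ref{thm:adv}(ii) is optimal.

\begin{thebibliography}{99}
\bibitem[Asadi et~al.(2018)]{asadi2018} K.~Asadi, D.~Misra, and M.~L. Littman. Lipschitz continuity in model-based reinforcement learning. In \emph{ICML}, 2018.
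\bibitem[Harder and Peitz(2024)]{harder2024} H.~Harder and S.~Peitz. On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432, 2024.
\bibitem[Kakade and Langford(2002)]{kakade2002} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.
\bibitem[Maran et~al.(2023)]{maran2023} D.~Maran, A.~M. Metelli, and M.~Restelli. Tight performance guarantees of imitator policies with continuous actions. In \emph{AAAI}, 2023. arXiv:2212.03922.
\bibitem[Maran et~al.(2024)]{maran2024} D.~Maran, A.~M. Metelli, M.~Papini, and M.~Restelli. No-regret reinforcement learning in smooth MDPs. In \emph{ICML}, 2024.
\bibitem[Metelli(2024)]{metelli2024} A.~M. Metelli. Performance improvement bounds for Lipschitz configurable Markov decision processes. arXiv:2402.13821, 2024.
\bibitem[Metelli et~al.(2018)]{metelli2018} A.~M. Metelli, M.~Mutti, and M.~Restelli. Configurable Markov decision processes. In \emph{ICML}, 2018.
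\bibitem[Pfrommer et~al.(2022)]{pfrommer2022} D.~Pfrommer, T.~T.~C.~K. Zhang, S.~Tu, and N.~Matni. TaSIL: Taylor series imitation learning. In \emph{NeurIPS}, 2022. arXiv:2205.14812.
\bibitem[Pirotta et~al.(2013)]{pirotta2013} M.~Pirotta, M.~Restelli, A.~Pecorino, and D.~Calandriello. Safe policy iteration. In \emph{ICML}, 2013.
\bibitem[Pirotta et~al.(2015)]{pirotta2015} M.~Pirotta, M.~Restelli, and L.~Bascetta. Policy gradient in Lipschitz Markov decision processes. \emph{Machine Learning}, 100:255--283, 2015.
\bibitem[Rachelson and Lagoudakis(2010)]{rachelson2010} E.~Rachelson and M.~G. Lagoudakis. On the locality of action domination in sequential decision making. In \emph{ISAIM}, 2010.
\bibitem[Rudolf and Schweizer(2018)]{rudolf2018} D.~Rudolf and N.~Schweizer. Perturbation theory for Markov chains via Wasserstein distance. \emph{Bernoulli}, 24, 2018.
\bibitem[Saleh et~al.(2022)]{saleh2022} E.~Saleh, S.~Ghaffari, T.~Bretl, and M.~West. Truly deterministic policy optimization. In \emph{NeurIPS}, 2022. arXiv:2205.15379.
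\bibitem[Schulman et~al.(2015)]{schulman2015} J.~Schulman, S.~Levine, P.~Abbeel, M.~I. Jordan, and P.~Moritz. Trust region policy optimization. In \emph{ICML}, 2015.
\bibitem[Villani(2009)]{villani2009} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}

\appendix
\section{Proofs Omitted in the Main Paper}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:reparam}]
Using the same noise at two inputs shows that $T$ is $L_T$-LC in every $\W_q$. The chain rule and differentiation under the expectation give \eqref{eq:smooth}.

For \eqref{eq:growth}, write $[f]_j=\sup_x\|D^jf(x)\|$. We have $Pf=\mathbb E[f\circ G]$, where $G(s)=F_p((s,F_\pi(s,\xi)),\xi')$ and $\xi,\xi'$ are independent. The map $G$ is $K$-Lipschitz, and its derivatives up to order $k$ are uniformly bounded. The higher-order chain rule gives
\[
[Pf]_j\le K^j[f]_j+C\sum_{1\le i<j}[f]_i.
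\]
Let $\|f\|_{(k)}\le1$ and $g_{j,t}=[P^tf]_j/(K\Lambda^{j-1})^t$. Since $\Lambda\ge K$,
\[
g_{j,0}\le1,\qquad g_{j,t+1}\le g_{j,t}+C\Lambda^{-t}\sum_{1\le i<j}g_{i,t}.
\]
As $\sum_t\Lambda^{-t}<\infty$, induction on $j$ gives $\sup_tg_{j,t}\le C$ for every $j\le k$. This implies \eqref{eq:growth}.
\end{proof}

\begin{proof}[Proof of the equality case in Theorem~\ref{thm:exact}]
By scaling the reward, it suffices to treat $L_r=1$. Let $\rho=\delta_0$ and $m=\max\{\eps_\pi,\eps_p\}$. Define
\begin{gather*}
\pi(s)=-L_\pi|s|,\qquad p(s,a)=-L_p(|s|+|a|),\\
\pi'(s)=L_{\pi'}s+\eps_\pi,\qquad p'(s,a)=L_{p'}(s+a)+\eps_p,\\
r(s,a,s')=\min\{|s|+|a|+|s'|,\ 2m-s-a-s'\}.
\end{gather*}
These maps have the required Lipschitz constants. The first entry attains the minimum exactly when the positive parts of $s,a,s'$ sum to at most $m$. The current pair stays at the origin. Hence $J=0$, and the average distances are $\eps_\pi$ and $\eps_p$.

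\emph{The advantage.} We have $\Adv=Q(0,\eps_\pi)+U(0,0,\eps_p)$. On the two trajectories defining these values, each triple $(s,a,s')$ has at most one positive coordinate, and that coordinate is at most $m$. So the reward there is $|s|+|a|+|s'|$. Under the current pair, a step from $(s,a)$ thus earns $(1+L_p)(|s|+|a|)$ and multiplies $|s|+|a|$ by $K$. It follows that $Q(0,\eps_\pi)=L_Q\eps_\pi$ and $V(\eps_p)=L_V\eps_p$, and so
\[
\Adv=L_Q\eps_\pi+L_U\eps_p.
\]

\emph{The new return.} On the new trajectory all coordinates are non-negative, with $a_t\ge\eps_\pi$ and $s_{t+1}\ge\eps_p$. So the second entry attains the minimum. With $z_t=s_t+a_t$, the reward at time $t$ is $2m-(1+L_{p'})z_t-\eps_p$, where
\[
z_0=\eps_\pi,\qquad z_{t+1}=K'z_t+(1+L_{\pi'})\eps_p+\eps_\pi.
\]
Therefore $(1-\gamma)\sum_t\gamma^tz_t=(\eps_\pi+\gamma(1+L_{\pi'})\eps_p)/(1-\gamma K')$, which gives
\[
(1-\gamma)J'=2m-L_{Q'}\eps_\pi-L_{U'}\eps_p.
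\]
Subtracting $\Adv$ yields $\Err=-B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We perturb the policy at all the scales $\Lambda^{-t}\ge\tau$ at once, so that scale $t$ produces the $t$-th term of $\Psi(\tau)$. All constants below depend only on $k,\gamma,K,\Lambda$.

\emph{Step 1: scales and auxiliary functions.}
Let $N$ be the largest integer with $\tau\Lambda^N\le1$. In this proof, sums over $t$ run from $0$ to $N$. Put
\[
m_t=\tau\Lambda^t\le1,\qquad\omega_t=\Lambda^tm_t^{-1/k}=m_t^{1-1/k}/\tau\le1/\tau.
\]
Fix a smooth function $\psi:\R\to[-1,1]$ with compact support and with $\psi(z)=z/(2K)$ on $[-K,K]$. For $j\in\{0,k\}$, the function $\psi^{(j)}$ has compact support and satisfies $|\psi^{(j)}(z)|\le C|z|$. Both $m_t$ and $\omega_t$ grow geometrically. Hence
\begin{equation}\label{eq:sums}
\sum_tm_t^{1-j/k}\le C\quad(0\le j<k),\qquad\sup_x\sum_t|\psi^{(j)}(\omega_tx)|\le C\quad(j\in\{0,k\}).
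\end{equation}

Let $y_j=1+j(\Lambda-1)/(k+1)\in[1,\Lambda)$ for $0\le j\le k$. The set $\{\Lambda^iy_j:i\in\mathbb Z,\ 0\le j\le k\}$ is discrete in $(0,\infty)$, and $\Lambda^iy_j=1$ only for $i=j=0$. Fix a smooth, compactly supported, $1$-Lipschitz function $\phi$ with $\phi(1)>0$ that vanishes at the other points of this set. Define the finite-difference measures
\[
\sigma_t=2^{-k}\sum_{j=0}^k(-1)^j\binom kj\,\delta_{\Lambda^{-t}y_j/K}.
\]
Then $|\sigma_t|$ is a probability measure supported on an interval of length at most $C\Lambda^{-t}$, and $\sigma_t$ annihilates all polynomials of degree less than $k$. For a constant $b\in(0,1-1/\Lambda]$ chosen below, we have $b\sum_tm_t\le1$. So
\[
\lambda_x=\Big(1-b\sum_tm_t\Big)\delta_0+b\sum_tm_t\big(|\sigma_t|+\psi(\omega_tx)\,\sigma_t\big)
\]
is a probability measure for every $x\in\R$.

\emph{Step 2: the instance.}
States are $(x,y)$ and actions are $(u,v)$, both with the $\ell_1$ norm. The initial state is $(0,0)$ and the reward is $-\phi(y)$. Let $\beta=K/\Lambda\in(0,1)$. Under $p=p'$, the next state is $(Ku,\Lambda y)$ with probability $\beta$, and $(Ku,Kv)$ otherwise. The policies are
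\[
\pi(\cdot|x,y)=\delta_0\otimes\lambda_0,\qquad\pi'(\cdot|x,y)=\delta_\eps\otimes\lambda_x.
\]

\emph{Step 3: Lipschitz constants and distances.}
We can take $L_r=1$, $L_\pi=0$ and $L_p=L_{p'}=K$. For $\|f\|_L\le1$, we have $|\sigma_tf|\le C\Lambda^{-t}$. By \eqref{eq:sums},
\begin{align*}
\W_1(\lambda_x,\lambda_0)&\le Cb\tau\sum_t|\psi(\omega_tx)|\le Cb\tau,\\
\W_1(\lambda_x,\lambda_{\bar x})&\le Cb\sum_tm_t^{1-1/k}|x-\bar x|\le Cb|x-\bar x|,
\end{align*}
with $C$ independent of $b$. Fix $b$ so small that $Cb\le1/2$ and $\gamma K(1+Cb)<1$. Then Assumption~\ref{ass:lc} holds with $L_{\pi'}=Cb$, and $\bar\eps\le\eps+\tau/2\le\tau$. The current pair keeps $x=0$, so the average distance is exactly $\eps$.

\emph{Step 4: smoothness.}
Condition \eqref{eq:smooth} is clear for $r$, for the constant kernel $\pi$, and for $p$, which is a mixture of two linear maps. For $i\ge1$,
\begin{equation}\label{eq:iter}
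P^if(x,y)=\beta^if(0,\Lambda^iy)+\text{const}.
\end{equation}
This gives \eqref{eq:growth}, because $\beta\Lambda^k=K\Lambda^{k-1}$.

It remains to treat $\pi'$. Let $\|f\|_{(k)}\le1$ and $s=(x,y)$. Then
\[
(\pi'f)(s)=\int\lambda_0(\de v)f(s,\eps,v)+b\sum_tm_t\psi(\omega_tx)F_t(s),\qquad F_t(s)=\int\sigma_t(\de v)f(s,\eps,v).
\]
The first term has semi-norm at most $1$. For $0\le i<k$, expand $D_s^if$ in $v$ to degree $k-i-1$. The measure $\sigma_t$ annihilates the Taylor polynomial, so $\|D^iF_t\|\le C\Lambda^{-(k-i)t}$. This bound is immediate for $i=k$.

By Leibniz's rule, a derivative of order at most $k$ of $m_t\psi(\omega_tx)F_t(s)$ is a sum of boundedly many terms, with $j$ derivatives on $\psi$ and $i\le k-j$ derivatives on $F_t$. Each such term has norm at most
\[
Cm_t\omega_t^j\Lambda^{-jt}|\psi^{(j)}(\omega_tx)|=Cm_t^{1-j/k}|\psi^{(j)}(\omega_tx)|.
\]
The sum over $t$ is bounded, by the first estimate in \eqref{eq:sums} if $j<k$ and by the second if $j=k$. So Assumption~\ref{ass:smooth} holds with $M$ independent of $\eps$ and $\tau$.

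\emph{Step 5: the error.}
Let $\Phi(y)=\sum_{i\ge0}(\gamma\beta)^i\phi(\Lambda^iy)$. By \eqref{eq:iter}, $V(x,y)=-\Phi(y)+\text{const}$. Thus $Q$ equals $-\gamma(1-\beta)\Phi(Kv)$ plus a function of the state. By the choice of $\phi$,
\[
\int\sigma_t(\de v)\,\Phi(Kv)=2^{-k}\phi(1)(\gamma\beta)^t.
\]
With $c_0=\gamma(1-\beta)b\,2^{-k}\phi(1)$, it follows that
\[
H=-c_0\sum_tm_t\,\psi(\omega_tx)\,(\gamma\beta)^t.
\]
Under $\nu$, we have $x=0$, where $H$ vanishes. Under $\nu'$, we have $x=K\eps$ with probability $\gamma$, and $x=0$ otherwise. Since $\omega_t\eps\le1$, we have $\psi(\omega_tK\eps)=\omega_t\eps/2$. Lemma~\ref{lem:pdl} gives
\[
\Err=-\frac{\gamma c_0}{2}\,\eps\sum_t(\gamma K)^tm_t^{1-1/k}.
\]
This sum consists of the terms of $\Psi(\tau)$ with index at most $N$. The remaining terms add up to $(\gamma K)^{N+1}/(1-\gamma K)$. That is at most a constant times the term of index $N$, because $m_N>1/\Lambda$. Hence $\Err\le-c\,\eps\,\Psi(\tau)$.
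\end{proof}

\section{Technical Lemmas}
The following is a classical interpolation inequality of Landau--Kolmogorov and Gagliardo--Nirenberg type. We include a proof of the form we use.

\begin{lemma}\label{lem:interp}
Let $\mathcal Z=\Ss\times\As$, with $\Ss$ and $\As$ as in Assumption~\ref{ass:smooth}. There are $c,C>0$, depending only on $\mathcal Z$ and $k$, with the following property. For every $z\in\mathcal Z$ and $h\in(0,1]$, there is a ball $\mathcal B\subseteq\mathcal Z$ of radius $ch$ such that every $g$ with $\|g\|_{(k)}<\infty$ satisfies
\[
\|Dg(z)\|\le C\left(\frac{1}{h\,\mathrm{vol}(\mathcal B)}\int_{\mathcal B}|g|+h^{k-1}\|g\|_{(k)}\right).
\]
\end{lemma}

\begin{proof}
In a factor that is a convex body, shrink a fixed inner ball toward the corresponding coordinate of $z$. In a factor that is a whole space, take a ball centered at that coordinate. This yields a ball $\mathcal B\subseteq\mathcal Z$, with some center $z_0$ and radius $ch$, all of whose points are within distance $h$ of $z$.

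Let $R$ be the Taylor polynomial of $g$ at $z$ of degree $k-1$. On $\mathcal B$, we have $|R|\le|g|+h^k\|g\|_{(k)}$. Consider $\tilde R(\zeta)=R(z_0+ch\zeta)$. The polynomials of degree less than $k$ form a finite-dimensional space, on which the average absolute value over the unit ball is a norm. Since $\|z-z_0\|\le h$, we conclude that
\[
ch\,\|Dg(z)\|\le\sup_{\|\zeta\|\le1/c}\|D\tilde R(\zeta)\|\le\frac{C}{\mathrm{vol}(\mathcal B)}\int_{\mathcal B}|R|\le\frac{C}{\mathrm{vol}(\mathcal B)}\int_{\mathcal B}|g|+Ch^k\|g\|_{(k)}.\qedhere
\]
\end{proof}

\end{document}
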